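# KeySearch: Recovering the Groups Behind a Hidden High-Order Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-by features require a group identifier. Often the identifier is an unknown combination of $r$ of the $m$ columns of a table, and trying every combination takes about $m^r$ passes over its $n$ rows. We study this search problem in the two-phase model of OpenFE, where each group carries an independent random effect. The table is arbitrary, provided that it is fixed before the effects are drawn.

Suppose that $m$ is polynomial in $n$, and that $r$, the group sizes and the inverse variance of the effects are polylogarithmic. We recover the groups of all but a vanishing fraction of the rows in time $\tilde O(nm^t)$, where $t=O(1+r\log\log n/\log n)$. For $r\le c\log n/\log\log n$, the time is nearly linear in the size of the table. If all groups have the same size, then $t=O(\log r+\log\log n)$ suffices, even for $r$ up to $\exp(c\sqrt{\log n})$. For polylogarithmic $r$, we prove lower bounds that match the smaller of these exponents up to a constant factor in two restricted models: pruning of column subsets, and low-degree polynomials.

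## 1 Introduction

Aggregating over the rows of one entity is among the most useful ways to generate features for tabular data. Zhang et al. (2023) justify it in a two-phase model: each group draws a distribution, and its rows are sampled from that distribution. Their theorem assumes that a column identifies the group.

In practice, finding the identifier can be the main difficulty. The IEEE-CIS fraud data used in their paper has no client identifier, and the winning team assembled one from card, address and date information. In the language of OpenFE, such a feature is
$$\mathrm{GroupByThenMean}\big(f,\ \mathrm{Combine}(c_1,\dots,c_r)\big).$$
Zhang et al. observe that high-order features cannot be enumerated, and they recommend searching hierarchically. We ask how high an order such a search can reach.

Two obstacles arise. First, when groups are small, a key column with few values carries only a constant amount of evidence, while picking it out of $m$ columns takes about $\log m$. Second, an arbitrary table can contain decoys that imitate the key on some rows and break up the groups on others.

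Our algorithm, KeySearch, follows the expand-and-reduce framework. It enumerates only combinations of $t$ columns, where $t$ is just large enough for a part of the key to cut the rows into polylogarithmically many cells. These cells act as independent replicates, on which every other column can be tested precisely. The algorithm never decides which combinations belong to the key. It finds the matching rows inside all of them, halving its list of unfinished combinations in each round.

Our contributions, in the parameter range stated in the abstract, are as follows.

- **Nearly linear time at growing order.** Keys of up to $c\log n/\log\log n$ columns are handled in time $\tilde O(nm)$. For comparison, OpenFE's first-order pool already contains $\Theta(m^2)$ features. We assume nothing about the dependence between columns or their cardinalities.
- **A logarithmic exponent.** For groups of equal size, as in the original two-phase model, the exponent of $m$ drops from $r$ to $O(\log r+\log\log n)$. All but $\sqrt n$ groups are recovered exactly.
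- **Matching barriers in restricted models.** Once $r$ is of larger order than $\log n/\log\log n$, subset pruning needs superpolynomially many candidates, and polynomials of degree $O(\log n)$ fail.

## 2 Problem Definition

We are given a table with $n$ rows and $m$ categorical columns. An unknown set $S$ of at most $r$ columns is the *key*. Two rows belong to the same *group* if they agree on $S$. Every group has at most $h$ rows, where $2\le h<n$. Singleton groups are allowed.

After the table is fixed, a numerical column $y$ is generated in two phases.

1. Each group $g$ independently draws a distribution $\mu_g$ on $[0,1]$ from a common unknown prior. Let $v>0$ be the variance of the mean of $\mu_g$.
2. Each row $i$ of group $g$ independently draws $w_i\sim\mu_g$.

We observe $y=w+f$. Here $f$ is an unknown vector in a given, fixed $d$-dimensional subspace $V\subseteq\mathbb R^n$ that contains the constants. It represents a linear base model and may be zero. The column $y$ may be the target, or a numerical feature observed on both training and test rows.

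The algorithm receives the table, $y$, $V$, $r$, $h$ and a lower bound on $v$. It outputs a partition of the rows into *clusters*. A group is *recovered* if it equals a cluster. On a recovered group, every group-by feature has exactly its true value. We do not ask for $S$ itself, because different sets of columns can define the same groups.

**Notation.** A *pair* is an ordered pair of distinct rows. It is *true* if both rows lie in one group, and *false* otherwise. Let $P$ be the set of true pairs. For a column set $K$, let $A(K)$ be the pairs that agree on $K$. For a pair set $E$ and a column $c$, let $E[c]$ be the pairs of $E$ that differ in $c$.

## 3 KeySearch

Fix a failure probability $\delta$, a seed size $1\le t\le r$, and an integer
$$B\ \ge\ \max\{C_0,\ r,\ h,\ d,\ 1/v,\ \log_2(4mn/\delta)\},\tag{1}$$
where $C_0$ is a large absolute constant. Put $L=B^{40}$ and $\tau=2B^{-11}$.

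The algorithm adds links between rows, starting with none. Its clusters are the connected components of the links. It runs $B^2$ *epochs*, each consisting of an expansion step and a reduction step, and then outputs the clusters.

### 3.1 The Expansion Step

Let $R$ be the set of rows whose cluster has fewer than $h$ rows. A *seed* is a nonempty set $T$ of at most $t$ columns. The values on $T$ split $R$ into *cells*.

For each seed and each $j\ge0$, collect the cells whose size lies in $[2^j,2^{j+1})$. If there are at least $L$ such cells, they form a *panel*. Let $\mathcal L$ be the list of all panels.

For a panel $F$, let $n_F$ be its number of rows. Let $E_F$ be the pairs that lie in a common cell of $F$ but currently in different clusters. During an epoch the cells stay fixed, while $E_F$ shrinks.

### 3.2 The Reduction Step

#### 3.2.1 Scoring Pairs with Residuals

Like FeatureBoost in OpenFE, we fit the base model once and work with its residuals. Let $\tilde y$ be the projection of $y$ onto $V^\perp$, and define
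$$W(E)=\sum_{(i,j)\in E}\tilde y_i\tilde y_j .$$
This score estimates $v|E\cap P|$. In particular, $W(E[c])$ is close to zero when $c$ is a key column.

#### 3.2.2 Successive Panel Pruning

While $\mathcal L$ is nonempty, run the following *round*, at most $2B^2$ times per epoch.

1. **Screen.** Draw $B^{26}$ panels from $\mathcal L$, uniformly and independently. Call a column $c$ *admissible* if the average of $W(E_F[c])/n_F$ over these panels is at most $\tau$.
2. **Combine.** Start with $K=\emptyset$. An admissible column $c$ *qualifies* if $E=A(K)[c]$ satisfies
$$|E|\ge16B^{20}\qquad\text{and}\qquad W(E)\le |E|/(4B).$$
Add to $K$ a qualifying column with the largest $|E|$. Repeat until no column qualifies or $|K|=4B^2$.
3. **Link.** Link every pair in $A(K)$.
4. **Prune.** Delete from $\mathcal L$ every panel with $W(E_F)\le25B^2\tau\, n_F$.

### 3.3 Implementation

No set of pairs is ever listed. For a partition of some rows, the score of all pairs within its parts is
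$$\sum_{\text{parts }C}\Big[\Big(\sum_{i\in C}\tilde y_i\Big)^2-\sum_{i\in C}\tilde y_i^2\Big].$$
By inclusion–exclusion, each score above is a signed sum of at most four such expressions. Sizes of pair sets are computed in the same way, and links are stored in a union–find structure.

A round therefore needs $m^tB^{O(1)}$ group-by passes. The total cost is $n\,m^tB^{O(1)}$ arithmetic operations and comparisons.

## 4 Theoretical Cost of Finding the Groups

In this section $m\le n^{O(1)}$, and $h,d,1/v,1/\varepsilon\le(\log n)^{O(1)}$. Constants may depend on these exponents. Appendix A gives the formal statements and proofs.

**Theorem 4.1 (arbitrary group sizes up to $h$).** Let $r\le(\log n)^{O(1)}$. For every table and key, with probability at least $1-1/n$, KeySearch recovers the groups of all but $\varepsilon n$ rows in time $\tilde O(nm^t)$, where
$$t=O\Big(1+\frac{r\log\log n}{\log n}\Big).$$
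There is a constant $c>0$ such that $t=1$ suffices whenever $r\le c\log n/\log\log n$.

When all groups have $h$ rows, the algorithm can recognize finished groups and set them aside. This exposes cells that those groups previously dominated, and it gives a stronger result.

**Theorem 4.2 (equal group sizes).** Suppose that every group has exactly $h$ rows and $r\le\exp(c\sqrt{\log n})$. For every such table and key, with probability at least $1-1/n$, KeySearch recovers all but $\sqrt n$ groups in time $nm^t\,\mathrm{poly}(r,\log n)$, where $t=O(\log r+\log\log n)$. For polylogarithmic $r$, one can take $t=O(1+t^*)$, where
$$t^*=\frac{\min\{r,\log n\}\,\log\log n}{\log n}.$$

The same quantity appears as a barrier.

**Theorem 4.3 (restricted lower bounds).** Let $m=n^{\Theta(1)}$, let $r$ be polylogarithmic, and fix $\gamma>0$. There are random instances with groups of size two and $v=1/16$, and a value $t_0=\Theta(t^*)$, with the following properties.

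(a) Consider a rule that keeps or discards each set of $t\le t_0$ columns after inspecting those columns and $y$. If it keeps at most an $m^{-\gamma}$ fraction of the sets on average in a pure-noise table, then with probability $1-o(1)$ it discards every $t$-subset of the key.

(b) No polynomial of degree at most $t_0\ln m$ in the input bits separates these instances from pure noise by more than two standard deviations under the noise.

The rule in (a) has unlimited computing power. Thus no improvement of the score lets a level-wise search of this kind keep fewer than $m^{t-o(1)}$ candidates at level $t$.

## 5 Related Work

OpenFE (Zhang et al., 2023) builds high-order features by repeated expansion, and AutoCross (Luo et al., 2019) uses beam search over crossed columns. Neither has a recovery guarantee. For arbitrary tables in our model, we know of no earlier guarantee better than search in time $m^{\Omega(r)}$.

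The closest theoretical problem is learning juntas. For worst-case Boolean juntas on uniform inputs, the algorithms of Mossel, O'Donnell and Servedio (2004) and G. Valiant (2015) take time $m^{\Theta(r)}$. Faster algorithms exist for random targets on uniform inputs (Jackson and Servedio, 2005), for smoothed product distributions (Kalai, Samorodnitsky and Teng, 2009), and for smoothed Markov random fields (Chandrasekaran and Klivans, 2025). These results restrict the input distribution and use samples large enough to contain many rows per value of the key. We require random effects, but allow any table and as few as two rows per group. Angluin et al. (2010) show that random targets can remain hard for statistical queries when the distribution may depend on the target.

Record linkage also uses unions of agreement rules, called blocking schemes. Bilenko, Kamath and Mooney (2006) learn them from labelled matches. Here no matches are labelled.

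Several ingredients are classical:

- Products of responses estimate shared random effects in Haseman–Elston regression (1972) and its later variants.
- Eliminating columns and then covering greedily follows Haussler (1988) and Kearns (1998).
- Adaptive queries are controlled through description length, as in Dwork et al. (2015).
- Guessing a small part of a planted solution is familiar from planted clique.
- Theorem 4.3(b) uses the low-degree method (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019).

## 6 Conclusion & Limitations

Under independent random group effects, small groups defined by a key of order up to $c\log n/\log\log n$ can be found in nearly linear time in any table. In two restricted models, this is the largest order, up to a constant factor, at which efficient search is possible.

The lower bounds do not cover all algorithms. In particular, reading degree $D$ as time $e^{\Theta(D)}$ is only a heuristic. Our powers of $B$ are large, so the results are asymptotic and we make no claim about practical performance. The logarithmic exponent for $r\gg\log n$ is proved only for equal group sizes. We do not treat corrupted key entries or several simultaneous keys.

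## A Theoretical Results

### A.1 Formal Statement

**Theorem A.1.** Fix any table and key as in Section 2, any $B$ satisfying (1), and $1\le t\le r$. With probability at least $1-\delta$, KeySearch satisfies the following.

(a) At most $n/B+B^{45\lceil r/t\rceil}$ rows lie in unrecovered groups.

(b) If every group has exactly $h$ rows, at most $B^{43\lceil r/t\rceil}$ groups are unrecovered.

(c) If every group has exactly $h$ rows and $t>42\log_2B$, at most $B^{1900\log_2B}$ groups are unrecovered.

To deduce Theorems 4.1 and 4.2, take $\delta=1/n$ and the least $B\ge2/\varepsilon$ satisfying (1). Put
$$q=\Big\lfloor\frac{\log n}{90\log B}\Big\rfloor,\qquad t=\lceil r/q\rceil .$$
Then $\lceil r/t\rceil\le q$, so $B^{45\lceil r/t\rceil}\le\sqrt n$. Also $t=1$ when $r\le q$. This gives Theorem 4.1.

For equal sizes, use the smaller of this $t$ and $\lfloor42\log_2B\rfloor+1$. The bound in (c) is at most $\sqrt n$ when $\log B\le c\sqrt{\log n}$ for a small constant $c$. This gives Theorem 4.2.

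We use two published results.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $X$ have independent centered coordinates bounded by 1. For every matrix $M$ and $u\ge1$, with probability at least $1-2e^{-u}$,
$$|X^\top MX-\mathbb E X^\top MX|\le Cu\|M\|_F,$$
where $C$ is an absolute constant.

**Sauer's lemma** (Sauer, 1972). A subset of $\{0,1\}^N$ of VC dimension at most $k$ has at most $(N+1)^k$ elements.

### A.2 Accuracy of the Scores

**Lemma A.2.** For a fixed pair set $E$ and $u\ge1$, with probability at least $1-8e^{-u}$,
$$\big|W(E)-v|E\cap P|\big|\le C_1h(u+\sqrt d)\sqrt{|E|},$$
where $C_1$ is an absolute constant.

*Proof.* Let $N$ be the indicator matrix of $E$. It has zero diagonal, and $\|N\|_F=\sqrt{|E|}$. Let $\Pi$ be the projection onto $V$, and put $M=(I-\Pi)N(I-\Pi)$. Then $\|M\|_F\le\sqrt{|E|}$. Moreover,
$$M-N=-\Pi N-N\Pi+\Pi N\Pi$$
has nuclear norm at most $3\sqrt{d|E|}$, since each term has rank at most $d$.

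Let $Z$ be the row–group incidence matrix, so $\|Z\|^2\le h$. Let $\theta_g$ be the mean of $\mu_g$ minus its expectation. Let $\xi_i$ be $w_i$ minus the mean of its group's distribution. Since $V$ contains $f$ and the constants,
$$W(E)=\theta^\top Z^\top MZ\theta+\xi^\top M\xi+\xi^\top(M+M^\top)Z\theta .$$

The first term has mean $v\operatorname{tr}(MZZ^\top)$. This is within $3h\sqrt{d|E|}$ of $v\operatorname{tr}(NZZ^\top)=v|E\cap P|$. Since $\|Z^\top MZ\|_F\le h\sqrt{|E|}$, Hanson–Wright bounds its deviation by $Cuh\sqrt{|E|}$.

Given the distributions $\mu_g$, the $\xi_i$ are independent, centered and bounded by 1. As $N$ has zero diagonal, the second term has conditional mean at most $3\sqrt{d|E|}$ in absolute value. Its deviation is at most $Cu\sqrt{|E|}$.

For the third term, put $G=(M+M^\top)Z$. We have $\|G^\top G\|_F\le\|G\|_F^2\le4h|E|$, so Hanson–Wright gives $\|G\theta\|^2=O(uh|E|)$. Conditionally on the $\mu_g$, Hoeffding's inequality gives $|\xi^\top G\theta|\le\sqrt{2u}\,\|G\theta\|$.

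Each of the four tail bounds fails with probability at most $2e^{-u}$. ∎

The algorithm chooses its pair sets adaptively, but the possibilities are few. There are at most $2B^4$ rounds. Record whether each round has been executed and which columns, at most $4B^2$, it has chosen so far. There are at most $2^{9B^7}$ such records.

Every pair set that is scored is determined by the table, a record, and at most $B^7$ further bits. These bits specify the epoch, round, step, seed, size class and column. Apply Lemma A.2 with $u=11B^7$ to all these sets. With probability at least $1-\delta/2$, every set that the algorithm could score satisfies
$$\big|W(E)-v|E\cap P|\big|\le B^9\sqrt{|E|}.\tag{2}$$

A panel of size class $j$ has $n_F\ge L2^j$, so $|E_F|\le2^{j+1}n_F\le2n_F^2/L$. Thus (2) gives
$$\big|W(E)-v|E\cap P|\big|\le\tau n_F\qquad\text{for }E=E_F\text{ and }E=E_F[c].\tag{3}$$

Next define the loss of column $c$ on panel $F$ by
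$$\ell_F(c)=v\,|E_F[c]\cap P|/n_F\in[0,B].$$
Condition on $y$ and on the run before a screening step. By Hoeffding's inequality, the sampled average of $\ell_F(c)$ is within $\tau$ of its average over $\mathcal L$, except with probability $2e^{-8B^2}$. A union bound over columns and rounds costs at most $\delta/2$.

From now on, assume (2) and all these sampling bounds. The rest of the proof of Theorem A.1 is deterministic.

### A.3 Analysis of One Epoch

**Lemma A.3.** Each round links fewer than $16B^{21}$ false pairs.

*Proof.* Suppose that $A(K)$ contains $x\ge16rB^{20}$ false pairs. Each of them differs in some key column. Hence some $c\in S$ has $|A(K)[c]|\ge x/r\ge16B^{20}$.

A key column splits no true pair, so it is admissible by (3). For $|E|\ge16B^{20}$, the error in (2) is at most $|E|/(4B)$. Therefore $c$ qualifies.

The column actually chosen thus splits a set $E$ with $|E|\ge x/r$. By (2), $v|E\cap P|\le|E|/(2B)$. Since $v\ge1/B$, at least half of $E$ is false. So the step multiplies $x$ by at most $1-1/(2r)$.

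Initially $x\le n^2$, and $n^2(1-1/(2r))^{4B^2}<1$. The Combine step therefore ends with $x<16rB^{20}\le16B^{21}$. ∎

Call a group *tainted* if, at any time in the run, one of its rows is directly linked to another group. By Lemma A.3, there are at most $32B^{25}$ tainted groups. They contain at most $B^{27}$ rows.

Call a group *finished* once it is connected by links, provided that it is untainted. A finished group is recovered in the output. An untainted group lies entirely inside or entirely outside $R$, because a cluster of $h$ rows within it must be the whole group.

**Lemma A.4.** At the end of an epoch, every panel of that epoch satisfies $|E_F\cap P|\le B^{-7}n_F$.

*Proof.* Consider one round. By (3), an admissible column has sampled average loss at most $2\tau$. Its average loss over $\mathcal L$ is therefore at most $3\tau$.

A true pair that remains in $E_F$ after the Link step differs in a column of $K$. Since $|K|\le4B^2$, the average of $v|E_F\cap P|/n_F$ over $\mathcal L$ is now at most $12B^2\tau$.

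By Markov's inequality, this quantity is at most $24B^2\tau$ for at least half of the panels. By (3), all of those panels are deleted. The list starts with at most $Bm^t\le2^{B^2}$ panels, so it is empty after $B^2+1$ rounds.

When a panel is deleted, (3) gives $v|E_F\cap P|\le26B^2\tau n_F$. Thus
$$|E_F\cap P|\le52B^{-8}n_F\le B^{-7}n_F.$$
Later links only shrink $E_F$. ∎

**Lemma A.5.** Let $F$ be a panel whose seed is contained in $S$, and put $\beta=2B^{-6}$. At the end of its epoch, all but $\beta n_F$ rows of $F$ lie in finished groups.

*Proof.* An untainted group that meets $F$ lies entirely in one cell of $F$. If it is unfinished, it contributes a pair to $E_F\cap P$. By Lemma A.4, such groups contain at most $hB^{-7}n_F\le B^{-6}n_F$ rows. Tainted groups contain at most $B^{27}\le B^{-13}n_F$ rows, since $n_F\ge L$. ∎

### A.4 Recovery with Arbitrary Group Sizes

*Proof of Theorem A.1(a).* In the first epoch, $R$ contains all rows. Partition $S$ into $q\le\lceil r/t\rceil$ seeds. Call a cell *large* if it has more than $n/B^{44}$ rows, and *small* otherwise.

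Each seed has fewer than $B^{44}$ large cells. A group is determined by its cells under the $q$ seeds. So at most $hB^{44q}\le B^{45q}$ rows lie in a large cell for every one of these seeds.

Every other row lies in a small cell of some seed. Fix one seed. Its small cells that belong to no panel contain at most
$$\sum_{j:\ 2^j\le n/B^{44}}L\,2^{j+1}\le4n/B^4$$
rows. Its panels are disjoint, so by Lemma A.5 they contain at most $\beta n$ rows outside finished groups. Summing over the $q\le B$ seeds gives at most $B(4B^{-4}+\beta)n\le n/B$ rows. ∎

**Remark (large groups).** Polylogarithmic $h$ is unnecessary if errors are counted in pairs. Suppose $h\le n^{1-\Omega(1)}$, with the other parameters as in Theorem 4.1. Assign the rows independently and uniformly to $h$ blocks. By Chernoff bounds, with high probability every union of two blocks has $\Theta(n/h)$ rows and groups of size at most $h'=O(\log n)$.

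Apply part (a) to each union with $\delta=n^{-3}$, and dissolve any cluster larger than $h'$. Each row of an unrecovered group is then in $O(h')$ misclassified pairs of that run. Every pair occurs in some run, so in total $O(nh\log n/B)$ pairs are misclassified. Taking $B\ge C\log n/\varepsilon$ makes this at most $\varepsilon nh$. The exponent $t$ keeps the order given in Theorem 4.1, and the time is $\tilde O(hnm^t)$.

### A.5 Recovery with Equal Group Sizes

Now every group has $h$ rows, so finished groups leave $R$. Let $R_\infty$ be the set of rows whose final cluster has fewer than $h$ rows.

**Lemma A.6.** On every seed $T\subseteq S$, the rows of $R_\infty$ take at most $\Lambda=B^{42}$ distinct values.

*Proof.* The set $R$ only shrinks, so the cells of $T$ only shrink. Let $\lambda=\lfloor\log_2n\rfloor+1\le B$, and define
$$b_0=0,\qquad b_{i+1}=(1+8\beta)b_i+L.$$
We claim, for $0\le i\le\lambda$, that after $\lambda i$ epochs at most $b_i$ cells have size at least $2^{\lambda-i}$. This holds for $i=0$, because $2^\lambda>n$.

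Assume the claim for some $i<\lambda$, and call those cells *exceptional*. Put $j=\lambda-i-1$. At any later time, let $x$ count the non-exceptional cells of size at least $2^j$. All of them belong to size class $j$, and $x$ never increases.

Suppose that $x\ge L+8\beta b_i$ at the start of an epoch. Then class $j$ is a panel with at most $2^{j+1}(x+b_i)$ rows. By Lemma A.5, at most a $\beta$ fraction of them remain in $R$. The new count is therefore at most
$$2\beta(x+b_i)\le2\beta x+x/4\le x/2 .$$
Since $x<2^\lambda$, after $\lambda$ further epochs we have $x<L+8\beta b_i$. Adding the exceptional cells proves the claim for $i+1$.

After $\lambda^2\le B^2$ epochs, the number of nonempty cells is at most
$$b_\lambda\le\lambda L(1+8\beta)^\lambda\le2BL\le\Lambda.\qquad∎$$

*Proof of Theorem A.1(b) and (c).* Every unrecovered group is tainted or lies in $R_\infty$. It suffices to count the distinct key values in $R_\infty$ and add $32B^{25}$.

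For (b), partition $S$ into at most $\lceil r/t\rceil$ seeds. Lemma A.6 bounds the count by $\Lambda^{\lceil r/t\rceil}$.

For (c), each key column takes at most $\Lambda$ values on $R_\infty$. Encode a key value by at most $r\Lambda$ indicators, one for each column and value. If $k=\lfloor\log_2\Lambda\rfloor+1\le t$ indicators were shattered, their columns would form a seed with at least $2^k>\Lambda$ values. This contradicts Lemma A.6.

The VC dimension is thus at most $\log_2\Lambda$. Sauer's lemma bounds the count by
$$(r\Lambda+1)^{\log_2\Lambda}\le B^{44\cdot42\log_2B}.$$
Adding the tainted groups gives both stated bounds. ∎

### A.6 Lower Bounds

Let $n$ be even, $m=n^{\Theta(1)}$ and $r\le(\log n)^{O(1)}$. Each table entry consists of $b=\lceil3\log_2n/r\rceil$ bits. Put
$$t_0=\frac{\ln\ln m}{2b}=\Theta(t^*).$$

Under the *noise* distribution $\mathbb P_0$, all table bits and all $y_i\in\{0,1\}$ are independent and uniform.

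Under the *planted* distribution $\mathbb P_1$, choose a uniform $r$-set $S$ and a uniform perfect matching of the rows. Matched rows share independent uniform entries on $S$. All other entries are independent and uniform. Each matched pair draws $\mu_g$ uniformly from $\{\mathrm{Bernoulli}(1/4),\mathrm{Bernoulli}(3/4)\}$, which is the prior used in the lower bound of Zhang et al. (2023). Its two values of $y$ are drawn independently from $\mu_g$.

Since $2^{rb}\ge n^3$, different matched pairs have different keys with probability at least $1-1/n$. In that case we have an instance of Section 2 with groups of size exactly two and $v=1/16$.

**Theorem A.7.** Fix $\gamma>0$ and let $n\to\infty$.

(a) Let $1\le t\le t_0$. For each $t$-set $T$ of columns, fix a possibly randomized rule that sees only $y$ and the columns of $T$. Suppose that the acceptance probability under $\mathbb P_0$, averaged over $T$, is at most $m^{-\gamma}$. Then under $\mathbb P_1$, with probability $1-o(1)$, no $T\subseteq S$ is accepted.

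(b) Every polynomial $p$ of degree at most $D=t_0\ln m$ in the input bits satisfies
$$|\mathbb E_1p-\mathbb E_0p|\le2\sqrt{\operatorname{Var}_0p}.$$

*Proof of (a).* We may give the rule noiseless labels, so that matched rows share one uniform bit. Flipping each label with probability $1/4$ then simulates the stated distributions.

The rule sees each row as one of $J=2^{tb+1}\le2\sqrt{\ln m}$ types. Condition on $T\subseteq S$. The type counts are $2a$, where $a$ is uniform multinomial with $n/2$ trials. Write $\pi(a)$ for its probability, and $\pi_0(2a)$ for the probability of the counts $2a$ under $\mathbb P_0$.

Given the counts, the arrangement of the rows is uniform under both distributions. So the likelihood ratio is $\rho(a)=\pi(a)/\pi_0(2a)$. When all $a_j\ge1$, the standard bounds on central binomial coefficients give
$$\frac{\pi_0(2a)}{\pi(a)^2}=\frac{\binom n{n/2}}{\prod_j\binom{2a_j}{a_j}}\ge\frac{\prod_j\sqrt{a_j}}{\sqrt{2n}}.$$

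Put $\bar a=n/(2J)$ and $u=\ln m$. Consider the box in which $|a_j-\bar a|\le u\sqrt{\bar a}$ for all $j$. Its complement has probability at most $2Je^{-u^2/3}$. The box contains at most $(3u\sqrt{\bar a})^{J-1}$ count vectors, and on it $a_j\ge\bar a/2$. Hence, on the box,
$$\pi(a)\rho(a)\le\sqrt{2n}\,(2/\bar a)^{J/2}.$$
Summing over the vectors with $\rho(a)>m^{\gamma/2}$ gives
$$\mathbb P_1\big(\rho>m^{\gamma/2}\mid T\subseteq S\big)\le(9u)^Jm^{-\gamma/2}+2Je^{-u^2/3}=m^{-\gamma/2+o(1)}.$$

Let $\alpha_T$ be the acceptance probability of $T$ under $\mathbb P_0$. Its acceptance probability given $T\subseteq S$ is at most $m^{\gamma/2}\alpha_T+m^{-\gamma/2+o(1)}$. Averaging over $T$, the expected number of accepted subsets of $S$ is at most $r^tm^{-\gamma/2+o(1)}=o(1)$. ∎

*Proof of (b).* Write all bits as $\pm1$. The multilinear monomials $\chi$ are orthonormal under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to prove
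$$\sum_{\deg\chi\le D}(\mathbb E_1\chi)^2\le4.\tag{4}$$

Suppose that $\chi$ uses exactly the table columns in a set $T$ of size $t$. Its conditional mean vanishes unless $T\subseteq S$, an event of probability at most $(r/m)^t$. Let $e(\chi)$ be its mean given $T\subseteq S$.

The monomial assigns each row a type $\omega=(U,\eta)$. Here $U$ is a subset of the row's $tb$ bits, and $\eta\in\{0,1\}$ says whether $y_i$ occurs. Two matched rows contribute $4^{-\eta}$ if their types are equal, and zero otherwise.

So $e(\chi)=0$ unless every type $\omega\ne(\emptyset,0)$ occurs an even number $2a_\omega$ of times. In that case, with $s=\sum_\omega a_\omega\le D/2$,
$$e(\chi)=\frac{\prod_\omega(2a_\omega-1)!!\;4^{-\eta_\omega a_\omega}}{(n-1)(n-3)\cdots(n-2s+1)}.$$
There are $n!/\big((n-2s)!\prod_\omega(2a_\omega)!\big)$ monomials with these multiplicities. Their squared conditional means sum to
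$$\prod_{i<s}\frac{n-2i}{n-2i-1}\ \cdot\ \prod_\omega\binom{2a_\omega}{a_\omega}4^{-a_\omega}16^{-\eta_\omega a_\omega}.$$
The first product is at most 2, since $D=o(n)$.

Now sum over the multiplicities, using
$$\sum_{a\ge0}\binom{2a}a(x/4)^a=(1-x)^{-1/2}.$$
The type $(\emptyset,1)$ contributes at most $(15/16)^{-1/2}$. Thus the monomials with $t=0$ contribute at most 3 to (4).

For $t\ge1$, choose $x\in(0,1)$. The degree constraint gives $\sum_\omega a_\omega|U_\omega|\le D/2$. We may therefore multiply each term by $x^{\sum_\omega a_\omega|U_\omega|-D/2}\ge1$ and then drop the constraint. Each nonempty $U$ occurs in two types, so for a fixed $T$,
$$\sum_\chi e(\chi)^2\le3x^{-D/2}\prod_{U\ne\emptyset}\big(1-x^{|U|}\big)^{-1}\le3x^{-D/2}\exp\Big(\frac{(1+x)^{tb}}{1-x}\Big).$$

Take $x=t_0/(t_0+t)$. Then
$$x^{-D/2}\le e^{Dt/(2t_0)}=m^{t/2},\qquad(1+x)^{tb}\le e^{t_0b}=\sqrt{\ln m},\qquad\frac1{1-x}\le1+t_0 .$$
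The exponential factor is $m^{o(1)}$, uniformly in $t$. There are at most $m^t$ choices of $T$, so the left side of (4) is at most
$$3+3m^{o(1)}\sum_{t\ge1}\big(r^2/\sqrt m\big)^t=3+o(1).\qquad∎$$

**Remark (recovery implies detection).** Any algorithm with the guarantee of Theorem 4.2 distinguishes $\mathbb P_1$ from $\mathbb P_0$. Accept if it outputs at least $n/2-\sqrt n$ clusters of size two, and at least $r$ columns are each constant on all but $\sqrt n$ of these clusters. Under $\mathbb P_1$, this happens with probability $1-o(1)$.

Acceptance implies that some $r$ columns agree on $\lfloor n/4\rfloor$ disjoint pairs of rows. Under $\mathbb P_0$, that event has probability at most $m^r(n^2\cdot n^{-3})^{\lfloor n/4\rfloor}=o(1)$. Part (b) therefore concerns a task no harder than the one KeySearch solves.
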